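# Information Processing Capacity under Sobol Sampling: A Quadratic Lower Bound, the Effect of Replication, and Matching Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobol sampling has been proposed as a data-efficient way to measure the Information Processing Capacity of a physical system. We determine its worst-case cost for systems with a fixed number $q\ge2$ of inputs, $K$ readouts and leverage $O(K)$. For these systems, $O(K\log K)$ independent samples determine the capacity of a bounded target to constant accuracy. A single scrambled Sobol sequence needs $\Theta(K^2)$ samples, under either nested or linear scrambling. The lower bound holds for every estimator: below the threshold, random systems with capacity one and with capacity near zero produce identically distributed data. For $R$ independent linear scramblings, with $R$ at most logarithmic in $K$, the cost is $\Theta(RK^{1+1/R})$. The upper bound also holds for nested scrambling, so logarithmically many replicates recover the guarantee of independent sampling.

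## 1 Introduction

The Information Processing Capacity (IPC) measures how well linear combinations of a system's readouts reproduce functions of its input [1]. It has to be estimated from finitely many measurements, and several recent works study how to do this reliably [2, 3, 4]. For stationary systems, Ramachandran and Massar [2] derive the leading bias under independent sampling and remove it by Richardson extrapolation. They then observe numerically that Sobol points [5] give smaller errors, and use them in their photonic experiment.

Integration theory suggests that this choice is safe. Scrambled Sobol points integrate smooth functions much more accurately than independent points. In fixed dimension, their variance never exceeds that of Monte Carlo by more than a constant factor [6, 7, 8]. One might hope for the same guarantee for capacities.

However, a capacity involves the inverse of a Gram matrix. With independent inputs and leverage $O(K)$, this matrix is stable after $O(K\log K)$ samples [9]. For polynomial least squares on deterministic low-discrepancy points, Migliorati and Nobile [10] give sufficient conditions that are at least quadratic in $K$. The closest lower bound we know is due to Byrenheid, Kämmerer, Ullrich and Volkmer [11]. They show that a rank-1 lattice with $N$ points aliases two frequencies of size $O(\sqrt N)$ on the coordinate axes, and we use a digital version of their pigeonhole argument. Their hard function depends on the points. For a scrambled sequence, the hard system must be fixed before the points are drawn.

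Our first contribution is a lower bound that meets this requirement. From $N$ Sobol points, however scrambled, a number of capacities of order $K^2/N$ can be completely undetermined. In particular, no extrapolation, thresholding or regularization determines even one capacity in the worst case with $o(K^2)$ points.

Our second contribution concerns designs made of $R$ separately scrambled nets. For linear scrambling and $R$ at most logarithmic in $K$, every estimator needs $\Omega(RK^{1+1/R})$ points. For arbitrary scrambling we prove a weaker bound, which applies to the usual least-squares estimator and requires $2^R$ inputs. Trade-offs of a similar shape are known for sparse subspace embeddings [12].

Our third contribution is a guarantee for least squares that matches both lower bounds on general estimators, up to constants depending only on $q$. It uses only second moments of the design.

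In summary, a single Sobol sequence can be less data-efficient than independent sampling by a factor of order $K/\log K$, and about $\log_2K$ independent scramblings remove this loss.

## 2 Principles

### 2.1 Stationary systems and capacities

We use the setting of [2], rescaled so that the input $u$ is uniform on $[0,1]^q$. Averages over $u$ are written $\langle\cdot\rangle$. A system $X$ is a finite list of readout functions, spanning a space $\mathcal X$. The capacity of a target $y$ with $\langle y^2\rangle=1$ is
$$C(y,X)=\|P_{\mathcal X}y\|^2,$$
where $P_{\mathcal X}$ is the orthogonal projector onto $\mathcal X$.

For an orthonormal basis $\tilde X_i$ of $\mathcal X$, the *leverage* is
$$\Lambda(u)=\sum_i\tilde X_i(u)^2=\max\{f(u)^2: f\in\mathcal X,\ \|f\|\le1\}.$$
This function also appears in the bias formula of [2], and its mean is $\dim\mathcal X$. It increases with the space and is additive over orthogonal sums.

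Let $\mathcal S_K$ be the class of systems with at most $K$ readouts and $\Lambda\le9K$ everywhere. Throughout, the targets $y_1,\dots,y_L$ are known orthonormal functions satisfying
$$\sum_{l=1}^L y_l(u)^2\le K\quad\text{for all }u.\tag{1}$$
Any fixed set of Legendre products satisfies (1) for large $K$. When $L=1$ we write $y=y_1$.

Let $\langle\cdot\rangle_N$ and $\|\cdot\|_N$ denote the average and norm over $N$ sample points. Let $P_N$ be the orthogonal projector, in this norm, onto the span of the sampled readouts. The raw estimator of [2] is
$$C_N(y,X)=\|P_Ny\|_N^2 .$$

### 2.2 Digital nets and scrambling

Write $d_k(u_j)$ for the $k$-th binary digit of $u_j$. A *digital net* with $n=2^m$ points is a family $u(z)$, $z\in\mathbb F_2^m$, in which every digit of every coordinate is an affine function of $z$. We call it *regular* if the first $m$ digits of $u_1(z)$ determine $z$. The first $2^m$ Sobol points form a regular digital net.

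A *scrambling* replaces digit $d_k$ of coordinate $j$ by
$$d_k+\pi_{j,k}(d_1,\dots,d_{k-1})\pmod 2,\tag{2}$$
for arbitrary functions $\pi_{j,k}$. For each $k$, it acts bijectively on the first $k$ digits of each coordinate. There are two standard random choices.

- In *nested scrambling* [6], all values of all the $\pi_{j,k}$ are independent fair bits.
- In *linear scrambling* [8], the $\pi_{j,k}$ are independent uniformly random affine functions. This includes a digital shift, and it maps regular digital nets to regular digital nets.

We use the following facts [7, 8]. Under either choice, the average of $f\in L^2$ over the first $n=2^m$ scrambled Sobol points is unbiased. Its variance $V(f)$ satisfies
$$V(f)\le\Gamma\langle f^2\rangle/n,\tag{3}$$
where $\Gamma$ depends only on $q$. For fixed $f\in C^\infty([0,1]^q)$, one also has $V(f)=O(n^{-3}\log^{q-1}n)$. Independent uniform points satisfy (3) with $\Gamma=1$.

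### 2.3 Sample complexity

A design with $R$ *replicates* consists of $R$ independently scrambled copies of the first $n=2^m$ Sobol points, so $N=Rn$. An estimator is any procedure, possibly randomized, that sees the points, the scramblings and the readouts at those points. It *succeeds* if, for every $X\in\mathcal S_K$,
$$\frac1L\sum_l|\hat C_l-C(y_l,X)|\le\frac14\tag{4}$$
with probability at least $2/3$. Let $N^*$ be the least $N$ for which some estimator succeeds.

The lower bounds use Le Cam's comparison of two mixtures [13]. Consider two random systems in $\mathcal S_K$, both independent of the design. Suppose all $L$ capacities of the first are at most $\eta<1/2$, and all those of the second equal $1$. A successful estimator would distinguish the two with probability $2/3$, by comparing its average estimate with $(1+\eta)/2$. Hence **no estimator succeeds if the two data distributions are at total variation distance less than $1/3$.**

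From now on, $\eta\in(0,1/2)$ is arbitrary.

### 2.4 A smooth envelope

Our examples are step functions multiplied by a common envelope, which makes them smooth and orthogonal to the targets.

**Proposition 2.1.** *For every partition of $[0,1]^q$ into finitely many boxes, there is a $C^\infty$ function $\omega$, vanishing near their boundaries, such that $\omega^2\le4$ and, on each box $Q$,*
$$\int_Q\omega^2=|Q|,\qquad\int_Q\omega\,y_l=0\quad(l=1,\dots,L).$$

*Proof.* Cut $Q$ into $2L$ equal slices. In slice $k$ choose a smooth bump $0\le h_k\le1$, supported in its interior, with mean square at least $1/2$ over the slice. The polytope
$$\Big\{c\in[-1,1]^{2L}:\ \sum_kc_k\int_Q h_ky_l=0\ \text{ for all }l\Big\}$$
is nonempty and is defined by $L$ equations within the cube. At any vertex, at least $L$ coordinates therefore equal $\pm1$. For such a vertex, $\sum_kc_kh_k$ has modulus at most $1$ and mean square at least $1/4$ on $Q$. Normalize it, and repeat on every box. ∎

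Multiplication by $\omega$ preserves scalar products between functions that are constant on the boxes. It multiplies the leverage of a space of such functions by $\omega^2\le4$. Since $\omega$ vanishes on the boundaries, numbers with two binary expansions cause no ambiguity below.

## 3 A single Sobol net

### 3.1 A relation that survives scrambling

**Proposition 3.1.** *Fix a regular digital net with $2^m$ points in dimension $q\ge2$, and an integer $0\le a\le m$. There is an integer $0\le b\le m-a$ with the following property. For every scrambling, there are $\pm1$-valued functions $\phi$ of the first $a$ digits of $u_1$ and $\psi$ of the first $b$ digits of $u_2$ such that*
$$(-1)^{d_{b+1}(u_2)}=\phi(u_1)\,\psi(u_2)\tag{5}$$
*at every point of the scrambled net.*

*Proof.* Consider the linear parts of the unscrambled digits as linear forms on $\mathbb F_2^m$. By regularity, those of the first $a$ digits of $u_1$ are independent. Append those of $d_1(u_2),d_2(u_2),\dots$ in order, and let $d_{b+1}(u_2)$ be the first that depends on its predecessors. Then $a+b\le m$, and (5) holds on the unscrambled net.

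By (2), scrambling adds to $d_{b+1}(u_2)$ a function of the preceding $b$ digits. In each coordinate, the old initial digits are functions of the new ones. So the form of (5) is preserved. ∎

The functions $\phi$ and $\psi$ depend on the scrambling, but the left side of (5) does not. We can therefore build the left side into a system in advance.

### 3.2 Indistinguishable systems

**Theorem 3.2.** *Fix a regular digital net with $n$ points in dimension $q\ge2$. Let $L$ be a power of two with*
$$L\le n\le\frac{2K^2}{9L}.$$
*For each $\theta\in\{0,1\}^L$ there is a random system $X^\theta$, taking finitely many values in $\mathcal S_K$, such that:*

1. *$C(y_l,X^\theta)=1$ if $\theta_l=1$, and $C(y_l,X^\theta)\le\eta$ if $\theta_l=0$.*
2. *For every scrambling, the joint distribution of all readouts at all points of the scrambled net is the same for all $\theta$.*

*The readouts are $C^\infty$ if the targets are.*

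Two features of the statement matter. The distribution of $X^\theta$ is fixed before the scrambling, so the theorem covers every way of randomizing (2). It also applies to the total capacity over the $L$ targets, since the data cannot distinguish a total of $L$ from a total of at most $\eta L$.

*Proof.* Let $A=2^a$ be the least power of two with $A^2\ge Ln$. Then $L\le A\le n$. Take $b$ from Proposition 3.1 and put $B=2^b\le n/A$. Since $A^2\in\{Ln,2Ln\}$,
$$LB\le A,\qquad A+LB\le\sqrt{9Ln/2}\le K.\tag{6}$$

*Construction.* Let $i(u)\in\{1,\dots,A\}$ and $j(u)\in\{1,\dots,B\}$ index the dyadic intervals of lengths $1/A$ and $1/B$ that contain $u_1$ and $u_2$. Group the values of $i$ into $L$ consecutive blocks $I_1,\dots,I_L$ of equal size, and call $\{u:i(u)\in I_l\}$ slab $l$. Put $\sigma(u)=(-1)^{d_{b+1}(u_2)}$. Let $\omega$ be the envelope for the boxes on which $(i,j,\sigma)$ is constant.

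Draw independent fair signs $\alpha_i$ and $\gamma_{lj}$, and define the unit-norm functions
$$Z_i=\sqrt A\;\omega\,\mathbf 1[i(u)=i],$$
$$Z_{lj}=\sqrt{LB}\;\omega\,\mathbf 1[i(u)\in I_l,\ j(u)=j]\;\alpha_{i(u)}\,\gamma_{lj}\,\sigma^{1-\theta_l}.$$
They are all orthogonal to every target. The readouts are
$$X_i=Z_i,\qquad X_{l1}=Z_{l1}+\sqrt\eta\,y_l,\qquad X_{lj}=Z_{lj}\quad(j\ge2).$$
By (6) there are at most $K$ of them, and they are smooth when the targets are.

*Capacities.* Suppose $\theta_l=0$. For each pair $(i,j)$, the boxes with $\sigma=1$ and $\sigma=-1$ have equal volume. Hence each $Z_{lj}$ is orthogonal to every $Z_i$. Distinct doubly indexed functions have disjoint supports. So $X_{l1}$ and $y_l$ are both orthogonal to all the other readouts, and
$$C(y_l,X^\theta)=\frac{\eta}{1+\eta}\le\eta.$$

Suppose $\theta_l=1$. Both $\sum_j\gamma_{lj}Z_{lj}/\sqrt{LB}$ and $\sum_{i\in I_l}\alpha_iZ_i/\sqrt A$ equal $\omega\,\alpha_{i(u)}$ on slab $l$ and vanish elsewhere. Therefore
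$$\sum_j\gamma_{lj}X_{lj}-\sqrt{LB/A}\sum_{i\in I_l}\alpha_iX_i=\gamma_{l1}\sqrt\eta\;y_l,\tag{7}$$
and the capacity is $1$.

*Leverage.* Let $\mathcal Z$ be the span of the $Z$'s. It is an orthogonal sum over the slabs. On a slab with $\theta_l=0$, the $Z$'s are orthonormal and the leverage is $\omega^2(A+LB)$.

On a slab with $\theta_l=1$, the space consists of the functions $\omega\,\alpha_i\,(g(i)+h(j))$. Functions of $i$ contribute $\omega^2A$ to the leverage. Mean-zero functions of $j$ are orthogonal to them and contribute $\omega^2(LB-L)$.

So $\mathcal Z$ has leverage at most $4K$. Since $\mathcal X\subset\mathcal Z\oplus\operatorname{span}\{y_l\}$, condition (1) gives $\Lambda\le5K$.

*Distribution of the data.* Fix a scrambling. On the scrambled net, (5) gives $\sigma=\phi_{i(u)}\psi_{j(u)}$. For $i\in I_l$, set
$$\alpha_i'=\alpha_i\,\phi_i^{1-\theta_l},\qquad\gamma_{lj}'=\gamma_{lj}\,\psi_j^{1-\theta_l}.$$
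At every sample point, the system with parameters $(\theta,\alpha,\gamma)$ has the same readouts as the system with parameters $((1,\dots,1),\alpha',\gamma')$. The signs $(\alpha',\gamma')$ are again independent and fair. This proves the second assertion. ∎

### 3.3 Additive noise

The obstruction does not require exact measurements. Add independent centred noise of variance $\nu^2$ to each readout, with the same distribution for all systems. The data distribution still does not depend on $\theta$, and the small capacities remain at most $\eta$.

By (6) and (7), when $\theta_l=1$ the target is reproduced by weights of squared norm $2B/\eta\le K/\eta$. Its capacity with noise is thus at least $1-K\nu^2/\eta$. The readouts have mean square between $1$ and $1+\eta$, so a constant gap persists at a signal-to-noise power ratio of order $K$.

## 4 Several replicates

### 4.1 Linear scrambling

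A linearly scrambled net is still a digital net. This gives a second obstruction, which weakens gradually as replicates are added.

**Theorem 4.1.** *Let $L=1$ and $K=2^k$, and suppose*
$$1\le R\le\log_2(K/8),\qquad n\le\frac K2\left(\frac K8\right)^{1/R}.$$
*There are two random systems in $\mathcal S_K$, with capacities at most $\eta$ and equal to $1$ respectively, with the following property. On every union of $R$ regular digital nets of $n$ points each, their data distributions are at total variation distance less than $1/5$.*

*Proof.* Divide the cube into $K$ strips according to the first $k$ digits of $u_1$. Let $\xi(u)\in\mathbb F_2^k$ be the next $k$ digits. Take the envelope $\omega$ for the boxes determined by these $2k$ digits. Given affine functions $g_1,\dots,g_K:\mathbb F_2^k\to\mathbb F_2$, define
$$Z_i=\sqrt{2K}\;\omega\,\mathbf 1[u\in\text{strip }i,\ g_i(\xi(u))=1],\qquad X_i=Z_i+\sqrt{\eta/K}\;y.$$
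In the first system, the $g_i$ are independent and uniform among the $2K-2$ nonconstant affine functions. The second is obtained from the first by replacing one uniformly chosen $g_i$ by zero.

The nonzero $Z_i$ are orthonormal, have disjoint supports and are orthogonal to $y$. Thus $\Lambda\le8K+y^2\le9K$ for both systems. The first has Gram matrix $I+(\eta/K)\mathbf 1\mathbf 1^{T}$ and correlation vector $\sqrt{\eta/K}\,\mathbf 1$, so its capacity is $\eta/(1+\eta)$. The second has a readout proportional to $y$, so its capacity is $1$.

Fix the nets, with $n=2^m$. Let $E_i$ be the event that $g_i\circ\xi$ vanishes at all sample points in strip $i$, and let $p_i$ be its probability for the first system.

By regularity, the values of $\xi$ at the points of one net in one strip form either the empty set or an affine subspace of dimension at most $\max(m-k,0)$. Vanishing there imposes at most $\max(m-k,0)+1$ homogeneous linear conditions on $g_i$. Among all $2K$ affine functions, at least
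$$2K\,\big(2\max(1,n/K)\big)^{-R}\ge16$$
therefore meet the conditions of all $R$ nets. At least $14$ of these are nonconstant, so $p_i\ge7/K$.

The data are a function of the values of each $g_i\circ\xi$ at the sample points in strip $i$. For these values, the likelihood ratio of the second system to the first is
$$W=\frac1K\sum_i\frac{\mathbf 1_{E_i}}{p_i}.$$
Under the first system the $E_i$ are independent. Hence $E[W]=1$ and $\operatorname{Var}W\le K^{-2}\sum_ip_i^{-1}\le1/7$. The total variation distance is at most $\frac12E|W-1|\le1/(2\sqrt7)<1/5$. ∎

### 4.2 Arbitrary scrambling

Nested scrambling destroys the affine structure used in Theorem 4.1. Nevertheless, when there are enough inputs, least squares needs polynomially more than $K$ points for every fixed $R$.

**Proposition 4.2.** *Let $L=1$, $R\ge1$ and $s=2^R\le q$, and suppose $s\,2^{s-1}N^{1-1/s}\le K$. There is a single system $X\in\mathcal S_K$ with $C(y,X)\le\eta$ such that*
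$$C_N(y,X)=\langle y^2\rangle_N$$
*on every $N$-point design that is a union of $R$ arbitrarily scrambled digital nets.*

The fit is then also exact on every subset of the design, so Richardson extrapolation over two halves returns the same value. For fixed $R$, this failure persists up to $N$ of order $K^{1+1/(2^R-1)}$.

*Proof.* Let $M=2^a$ be the least power of two with $M^s>N$, so that $M\le2N^{1/s}$. Divide each of $s$ coordinates into $M$ equal intervals, and take the envelope $\omega$ for the resulting $M^s$ boxes.

Let $\mathcal F$ be the span of the functions that are constant on these boxes and do not depend on at least one of the $s$ coordinates. Then $\dim\mathcal F\le sM^{s-1}\le K$. Cyclic shifts of the intervals preserve $\mathcal F$ and act transitively on the boxes. Its leverage is therefore constant, and equals $\dim\mathcal F$.

Let $F_i$ be an orthonormal basis of $\mathcal F$. Only finitely many nonzero $v\in\mathcal F$ take all their values in $\{0,\pm2^R\}$. Choose a unit vector $c$ with $\sum_ic_i\langle vF_i\rangle\ne0$ for each of them, and set
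$$X_i=\omega F_i+\sqrt\eta\,c_i\,y.$$
As before, $\Lambda\le5K$ and $C(y,X)=\eta/(1+\eta)$. It suffices to find, for each design, one such $v$ that vanishes at all sample points. Then $\sum_i\langle vF_i\rangle X_i$ equals a nonzero multiple of $y$ on the sample.

Some box $Q$ contains no sample point. Before scrambling, the boxes occupied by net $r$ form an affine subspace of $\mathbb F_2^{sa}$, and the preimage of $Q$ lies outside it. Choose an affine function that is $0$ on the subspace and $1$ at this preimage. It is a sum of functions of the individual coordinates. After scrambling, this gives sign functions $f_{r,j}$ of the first $a$ digits of $u_j$ whose product over $j$ is $+1$ on net $r$ and $-1$ on $Q$.

Label the $s$ coordinates by $j\in\{0,1\}^R$, and put
$$v=\prod_{r=1}^R\Big(\prod_{j:\,j_r=0}f_{r,j}-\prod_{j:\,j_r=1}f_{r,j}\Big).$$
Factor $r$ takes values in $\{0,\pm2\}$, vanishes on net $r$, and is nonzero on $Q$. In the expansion of $v$, the term that selects $j_r=t_r$ in each factor omits the coordinate $j=(1-t_1,\dots,1-t_R)$. Hence $v\in\mathcal F$. ∎

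## 5 Guarantees for least squares

In this section the design consists of $R$ independent copies of any random $n$-point design whose averages are unbiased and satisfy (3). We take $X\in\mathcal S_K$ and put
$$\beta=36\,\Gamma K/n.$$

### 5.1 One capacity

**Theorem 5.1.** *Let $e=y-P_{\mathcal X}y$. For every $\varepsilon>0$, the raw estimator computed from all $N=Rn$ points satisfies*
$$\Pr\big(|C_N-C|>\varepsilon\big)\le4K\beta^R+\frac{16}{\varepsilon}\sum_iV(\tilde X_ie)+\frac{4V(y^2-e^2)}{R\varepsilon^2}.\tag{8}$$
*The right side is at most $4K\beta^R+4\beta/\varepsilon+4\beta/(R\varepsilon^2)$.*

The idea is that each replicate may miss some directions in $\mathcal X$, but independent replicates are unlikely to miss the same one.

*Proof.* Let $G_r$ be the empirical Gram matrix of the $\tilde X_i$ on replicate $r$. Let $\Pi_r$ be its spectral projector for the eigenvalues below $1/2$. For a unit vector $w$ and $f=\sum_iw_i\tilde X_i$, inequality (3) gives
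$$E|(G_r-I)w|^2=\sum_iV(\tilde X_if)\le\frac\Gamma n\langle\Lambda f^2\rangle\le\frac\beta4.$$
Since $\Pi_r\preceq4(G_r-I)^2$, we obtain
$$E[\Pi_r]\preceq\beta I.\tag{9}$$
Taking expectations one replicate at a time gives $E\|\Pi_R\cdots\Pi_1\|_F^2\le K\beta^R$. Outside an event of probability at most $4K\beta^R$, we therefore have $\|\Pi_R\cdots\Pi_1\|\le1/2$.

We next use the inequality
$$|w-\Pi_R\cdots\Pi_1w|^2\le\sum_r|(I-\Pi_r)w|^2,$$
known from Sen's non-commutative union bound [14]. It follows by induction, because $w-\Pi_rw'=(I-\Pi_r)w+\Pi_r(w-w')$ is an orthogonal decomposition.

Outside the exceptional event, the left side is at least $1/4$ for every unit vector $w$. Since $G_r\succeq\frac12(I-\Pi_r)$, the pooled Gram matrix $G_N=R^{-1}\sum_rG_r$ then satisfies
$$G_N\succeq I/(8R).\tag{10}$$

The functions $y$ and $e$ differ by an element of $\mathcal X$, so they have the same least-squares residual. Hence
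$$C_N=\langle y^2-e^2\rangle_N+\|P_Ne\|_N^2.\tag{11}$$
The first term has mean $C$ and variance $V(y^2-e^2)/R$. When (10) holds, the second term is at most $8R\sum_i\langle\tilde X_ie\rangle_N^2$. This last quantity has mean $8\sum_iV(\tilde X_ie)$. Applying the inequalities of Chebyshev and Markov at level $\varepsilon/2$ proves (8).

Finally, (3) gives $\sum_iV(\tilde X_ie)\le\beta/4$. With $y^*=P_{\mathcal X}y$, we have $y^2-e^2=y^*(y^*+2e)$, where $(y^*)^2\le9K$ and $\|y^*+2e\|^2\le4$. Thus $V(y^2-e^2)\le\beta$. ∎

### 5.2 Many capacities

The next bound shows that the number $L\asymp K^2/n$ of undetermined capacities in Theorem 3.2 has the right order.

**Proposition 5.2.** *For $R=1$,*
$$E\sum_{l=1}^L|C_N(y_l,X)-C(y_l,X)|\le L\big(\sqrt\beta+\beta\big)+\tfrac32K\beta.$$

*Proof.* Apply (11) to each $y_l$, with residual $e_l$. The first terms contribute at most $L\sqrt\beta$.

For the second terms, write $P_N=P^++P^-$. Here $P^+$ projects onto the sampled functions given by eigenvectors of $G_N$ with eigenvalue at least $1/2$, and $P^-$ onto those given by the remaining eigenvectors. These two subspaces are orthogonal on the sample. We have $\|P^+e_l\|_N^2\le2\sum_i\langle\tilde X_ie_l\rangle_N^2$, so $P^+$ contributes at most $L\beta/2$ in expectation.

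By (9), the rank $d$ of $P^-$ has mean at most $K\beta$. Let $H\preceq I$ and $H_N$ be the true and empirical Gram matrices of the $e_l$. The sum $\sum_l\|P^-e_l\|_N^2$ is at most the sum of the $\min(d,L)$ largest eigenvalues of $H_N$. It is therefore at most
$$d+\sqrt d\,\|H_N-H\|_F\le\tfrac32d+\tfrac12\|H_N-H\|_F^2.$$
Bessel's inequality gives $\sum_l(P_{\mathcal X}y_l)^2\le\Lambda$, so $\sum_le_l^2\le20K$ by (1). By (3),
$$E\|H_N-H\|_F^2\le\frac\Gamma n\Big\langle\Big(\sum_le_l^2\Big)^2\Big\rangle\le\frac{20\,\Gamma KL}{n}\le L\beta.$$
Adding the contributions proves the claim. ∎

## 6 Results

### 6.1 Optimal sample sizes

**Corollary 6.1.** *Fix $q\ge2$ and targets satisfying (1). The following bounds hold over $\mathcal S_K$, with constants depending only on $q$.*

*(a) For one Sobol net with nested or linear scrambling, and $L\le K/4$ a power of two,*
$$N^*=\Theta(K^2/L).$$

*(b) For $L=1$, $K$ a power of two, and $1\le R\le\log_2(K/8)$ linearly scrambled replicates,*
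$$N^*=\Theta\big(RK^{1+1/R}\big).$$

*(c) For $L=1$, $K\ge2$ and $R=\lceil\log_2K\rceil$ replicates with either scrambling, $N^*=O(K\log K)$.*

*The raw estimator attains all the upper bounds.*

*Proof.* For (a), apply Theorem 3.2 with the largest power of two $n\le2K^2/(9L)$, which is at least $L$. By Section 2.3, no estimator succeeds on this net, and hence none succeeds on a shorter initial segment. Conversely, if $n$ is a sufficiently large multiple of $\Gamma K^2/L$, Proposition 5.2 bounds the mean of the left side of (4) by $1/12$. Markov's inequality gives success.

The lower bound in (b) follows from Theorem 4.1, whose threshold for $n$ is at least $K^{1+1/R}/16$.

For the remaining upper bounds, take the least power of two $n\ge10^4\,\Gamma K^{1+1/R}$. Then $\beta\le K^{-1/R}/252$. Theorem 5.1 with $\varepsilon=1/4$ bounds the failure probability by $(4+16+64)/252=1/3$. ∎

Independent samples can be divided into any number of replicates, so the argument for (c) also recovers the known $O(K\log K)$ scale for them. Replication keeps the fast convergence of Sobol sampling as well. For a fixed smooth system, a smooth target and fixed $R$, (8) gives an error of order $N^{-3/2}(\log N)^{(q-1)/2}$ in probability.

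### 6.2 Comparison with the photonic experiment

The two-input measurements in [2] use $4096$ Sobol points and $72$ readouts. For $n=4096$ and one target, the construction of Theorem 3.2 uses at most $128$ readouts. The obstruction therefore appears at sizes close to those of current experiments.

Our systems are adversarial, and we do not claim that the values measured in [2] are wrong. The theorem shows that, at such sizes, a guarantee for a single Sobol run needs knowledge of the device beyond its number of readouts and its leverage.

## 7 Conclusion

Scrambled Sobol points lose at most a constant factor to independent points for integration in fixed dimension. For capacity estimation they can lose a factor of order $K/\log K$. Over systems with leverage $O(K)$, we determined the optimal sample size up to constants for one net under either standard scrambling, and for up to logarithmically many replicates under linear scrambling. Pooling about $\log_2K$ independently scrambled nets before solving the regression removes the worst-case loss.

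We have not determined the optimal cost for a fixed number $R\ge2$ of nested scramblings. For least squares with $q\ge2^R$, the exponent lies between $1+1/(2^R-1)$ and $1+1/R$. Our results do not exclude a better estimator in that case.
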